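# Data-driven Predictive Control with Finite Input Sets: An Approximation Scheme and the Complexity of Speed-Limit Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing one open-loop control that is feasible and nearly optimal for $N$ samples of an uncertain system. We consider systems with a finite input set, bounded Lipschitz dynamics and rewards, Lipschitz constraints, and a fixed physical horizon divided into $T$ steps. We also allow networks of $n$ such systems with bounded treewidth. No affine structure, convexity or temporal regularity of the disturbance is assumed. We give a randomized algorithm that comes within $\varepsilon$ of the global optimum and violates the sampled constraints by at most $\varepsilon$. Its cost is $(2N)^{O(1/\varepsilon^2)}$ times a factor nearly linear in $nT$ and linear in the state dimension.

For the speed-limit problem of Li, Fooladivanda and Martínez with bounded parameters, we obtain a polynomial-time approximation scheme whenever either the number of segments or the physical horizon is bounded. The scheme carries out-of-sample guarantees on flow and congestion. Under the randomized Gap Exponential Time Hypothesis, the exponent $1/\varepsilon^2$ is optimal, already for two segments and two speeds. When both road and horizon are unbounded, two samples make it NP-hard to distinguish a road that can be kept uncongested from one that every control overloads by a superpolynomial factor.

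## I. Introduction

A predictive controller must commit to its inputs before the disturbances are known. In a data-driven design, it looks for one input sequence that works well on $N$ recorded disturbance histories. Statistical guarantees for such designs are well developed [2]–[4], but near-optimality requires a globally good solution of the sampled problem. That problem is typically nonconvex when the inputs are discrete or the dynamics are nonlinear.

Li, Fooladivanda and Martínez [1] studied this problem for systems that are affine in the state and in the input separately. Their motivating case is a cell transmission model [5] with random ramp flows and a finite menu of speed limits. They asked whether controls that provably prevent congestion can be computed efficiently from data, and left general control-affine systems for future work. Their search algorithm terminates finitely, but no polynomial bound is given. Their statistical guarantee concerns a given control whose trajectories are assumed to be uncongested.

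Known tractability results cover other situations. With one scenario and continuous speeds, freeway control has an exact convex formulation [6]. This extends to robust control policies under conditions on the uncertainty set [7]. Stochastic design with discrete speed limits has been modeled as a two-stage program [8]. In nonlinear control, sum-up rounding [9] converts a relaxed control into a discrete one, but it does not solve the nonconvex relaxation. The global search of [10] has running time independent of the number of variables, under regularity conditions in a Hilbert space. The approximations of [11] are exponential in the treewidth of the whole optimization problem, which here grows with $N$ and $T$.

The model of [1] has two features that these methods do not address together. All samples share one control. Also, the disturbance multiplies that control and may change arbitrarily at every step, so a coarser time grid is not a valid approximation. We therefore ask: *when can such a problem be approximated globally in polynomial time, and at what cost?*

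*Statement of Contributions.*

1. We give a randomized approximation scheme for bounded Lipschitz networks of bounded treewidth over a fixed physical horizon (Theorem III.1). We extend it to arbitrary horizons for contracting systems (Theorem III.2). Accuracy is additive in both reward and constraints.
2. We obtain such a scheme for the highway problem of [1], with bounded parameters, if either the road or the horizon is bounded (Theorem IV.1). The computed control has out-of-sample guarantees on flow and congestion (Corollary IV.1).
3. Under randomized Gap-ETH, we show that the exponent of $N$ is optimal up to a constant factor (Theorem V.1).
4. We show that, without a bound on road or horizon, the problem is NP-hard to approximate with only two samples and arbitrarily small ramp fractions (Theorem V.2). This also holds for continuous speeds, where one sample gives a linear program.

To our knowledge, neither an approximation scheme nor a hardness result was previously available for the problem of [1]. Several ingredients are borrowed. Sampling, enumerating and rounding comes from dense combinatorial optimization [12] and from algorithmic uses of Maurey's lemma [13]. Giving the early iterates of a fixed-point scheme less accuracy is the principle of multilevel Picard methods [14]. Theorem V.1 follows the approach to discrepancy hardness in [15], and the statistical step is the finite-class argument of [2].

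*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\mathcal T=\{0,\dots,T-1\}$. A superscript $l\in\{1,\dots,N\}$ indicates a sample. The constant $C$ may change between occurrences. Upper bounds count arithmetic operations and evaluations of the model functions. Lower bounds concern rational data in the usual bit model.

## II. Problem Formulation

We first state the general problem and then recall the highway model.

### A. General Framework

Each node $e\in\{1,\dots,n\}$ has a state $x_e\in\mathbb R^d$, an input in a set $U$ of size $m$, and a neighborhood $\mathcal N_e\ni e$. A random element $\xi$ contains all uncertain quantities, including the initial state. The dynamics are

$$x_e(t+1)=x_e(t)+\frac1T F_e\big(t,x_{\mathcal N_e}(t),u_e(t),\xi\big),\qquad t\in\mathcal T. \tag{1}$$

The physical length of the horizon is absorbed in $F_e$. For $u\in U^{nT}$, define the reward and the constraint violation by

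$$R(u,\xi)=\frac1{nT}\sum_{e,t}\ell_e\big(t,x_{\mathcal N_e}(t),u_e(t),\xi\big),\qquad G(u,\xi)=\max_{e,t}g_e\big(t,x_{\mathcal N_e}(t),u_e(t),\xi\big).$$

The control problem is

$$\max_u\ \mathbb E\,R(u,\xi)\quad\text{s.t.}\quad G(u,\xi)\le0\ \text{almost surely}. \tag{P}$$

Given samples $\xi^1,\dots,\xi^N$, let $R_N(u)=N^{-1}\sum_lR(u,\xi^l)$ and $G_N(u)=\max_lG(u,\xi^l)$. The sampled problem is

$$\mathrm{OPT}_N=\max_u\ R_N(u)\quad\text{s.t.}\quad G_N(u)\le0. \tag{PN}$$

**Assumption II.1 (Bounded Lipschitz data and sparse coupling).** There are constants $L,D\ge1$ with the following properties.

1. The functions $F_e,\ell_e,g_e$ are measurable in $\xi$ and $L$-Lipschitz in $x_{\mathcal N_e}$ for the norm $\max_j\|x_j\|$. Moreover, $\|F_e\|\le L$ and $|\ell_e|\le L$.
2. The graph joining any two nodes of a common neighborhood is given with a tree decomposition having $O(n)$ bags of size at most $D$.

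In particular, $|\mathcal N_e|\le D$. For $n=1$, the second condition is automatic. The class then contains Euler discretizations of all control-affine systems with bounded Lipschitz vector fields, in any dimension.

**Definition II.1 (Approximate solution).** An algorithm *$\varepsilon$-solves* (PN) with confidence $1-\beta$ if:

1. every control $\hat u$ that it returns satisfies $G_N(\hat u)\le\varepsilon$;
2. whenever (PN) is feasible, with probability at least $1-\beta$ it returns a control with $R_N(\hat u)\ge\mathrm{OPT}_N-\varepsilon$.

Throughout, $\varepsilon,\beta\in(0,1]$.

### B. Highway Traffic Model

In the model of [1], segment $e$ has density $\rho_e(t)$ and speed limit $u_e(t)\in\Gamma$. The dynamics are

$$\rho_e(t+1)=\rho_e(t)+h_e\big(f^{\rm in}_e(t)-u_e(t)\rho_e(t)\big), \tag{2}$$

$$f^{\rm in}_1(t)=\omega(t),\qquad f^{\rm in}_e(t)=\kappa_e(t)u_{e-1}(t)\rho_{e-1}(t)\quad(e\ge2).$$

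Here $h_e$ is the time step divided by the segment length. The factor $\kappa_e=(1-r^{\rm o}_{e-1})/(1-r^{\rm in}_e)$ combines the off-ramp and on-ramp fractions. The uncertainty $\xi=(\omega,\rho(0),\kappa)$ is nonnegative. For $t\in\mathcal T$, the road is uncongested and its flows are admissible if

$$\rho_e(t)\le\frac{w_e\bar\rho_e}{w_e+u_e(t)},\qquad f^{\rm in}_e(t)\le\min\{\bar f_e,\ w_e(\bar\rho_e-\rho_e(t))\}. \tag{3}$$

The second constraint is imposed for $e\ge2$. The jam density $\bar\rho_e$, capacity $\bar f_e$ and free-flow speed $\bar u_e\ge\max\Gamma$ determine the wave speed $w_e=\bar f_e\bar u_e/(\bar u_e\bar\rho_e-\bar f_e)$.

The reward is $\ell_e=u_e\rho_e$, so $R$ is the objective of [1] divided by $n$. The violation $G$ is the largest difference between a left side and its right side in (3).

Let $h=\max_eh_e$, and assume the usual stability condition $h\max\Gamma\le1$. We call $H=hT$ the *physical horizon*. For $\Lambda\ge1$, an instance is *$\Lambda$-bounded* if $\Gamma\subset[1/\Lambda,\Lambda]$, $h_e\ge h/\Lambda$, and all of $|\Gamma|,\bar\rho_e,\bar f_e,w_e,\kappa_e(t),\omega(t),\rho_e(0)$ are at most $\Lambda$.

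## III. A Computationally Efficient Algorithm

The algorithm searches over trajectories and then recovers the inputs. It has three steps. All proofs are in the Appendix.

Append the accumulated reward $T^{-1}\sum_{s<t}\ell_e$ to $x_e$ as a last coordinate. After doubling $L$, Assumption II.1 still holds. A *path* for node $e$ is an array $y_e=(y_e^l(t))$ indexed by all samples and by $0\le t\le T$. Its norm is $\|y_e\|_\infty=\max_{l,t}\|y^l_e(t)\|$. Its *score* is the sample average of the last coordinate at time $T$.

Fix $\eta\in(0,1]$ and put $Q=\lceil\log_2(2n/\beta)\rceil$.

**Step 1: (Short lists of local paths)** The path of one node may depend on all $nT$ inputs. Nevertheless, a short list suffices to approximate it.

**Lemma III.1 (Local lists).** Under Assumption II.1, one can construct random lists $\mathcal Y_1,\dots,\mathcal Y_n$, each with at most $Q(2N)^{C/\eta^2}$ paths, in time $nTdQ(2N)^{C/\eta^2}$. For any fixed control with paths $x^*_e$, with probability at least $1-\beta/2$, every $\mathcal Y_e$ contains a path within $\eta$ of $x_e^*$. The constant $C$ depends only on $L,D,m$.

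**Step 2: (Local recovery of inputs)** Fix $e$ and a tuple of paths $y=y_{\mathcal N_e}$. Define

$$A_t=\{a\in U:\ g_e(t,y^l(t),a,\xi^l)\le L\eta\ \text{ for all }l\}.$$

For probability vectors $p_t$ on $A_t$, set

$$\varphi(p)=\max_{l,t}\Big\|x_e^l(0)+\frac1T\sum_{s<t}\sum_ap_s(a)F_e(s,y^l(s),a,\xi^l)-y^l_e(t)\Big\|. \tag{4}$$

Since $y$ is fixed, $\varphi$ is convex. We identify inputs with point masses. A sequence $u_e$ *realizes* $y$ if $u_e(t)\in A_t$ for all $t$ and $\varphi(u_e)\le4L\eta$.

**Lemma III.2 (Local realization).** Under Assumption II.1, there is a procedure with running time $TdQ(2N)^{C/\eta^2}$ that returns either nothing or a sequence realizing $y$. It succeeds with probability at least $1-2^{-Q}$ if some feasible control of (PN) has paths satisfying $\|y_j-x_j^*\|_\infty\le\eta$ for all $j\in\mathcal N_e$.

**Step 3: (Global selection)** It remains to choose one path per node so that every neighborhood is realized. This is a finite optimization problem on a graph of bounded treewidth.

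> **Algorithm 1 (Path search)**
> 1. Set $\eta=\varepsilon/(5L^2e^L)$ and construct the lists of Lemma III.1.
> 2. Run Lemma III.2 for each $e$ and each tuple in $\prod_{j\in\mathcal N_e}\mathcal Y_j$.
> 3. By dynamic programming on the tree decomposition, maximize the average score over selections $y_e\in\mathcal Y_e$ for which every $y_{\mathcal N_e}$ was realized.
> 4. Return the realizing inputs, or nothing if no selection exists.

**Theorem III.1 (Approximation scheme).** Under Assumption II.1, Algorithm 1 $\varepsilon$-solves (PN) with confidence $1-\beta$ in time

$$nTd\,\log^C(4n/\beta)\,(2N)^{C/\varepsilon^2},$$

where $C$ depends only on $L,D,m$.

For a contracting system, the physical horizon need not be bounded.

**Theorem III.2 (Arbitrary horizons).** Let $n=1$ and let Assumption II.1 hold. Replace $1/T$ in (1) by $1/T_0$, for a positive integer $T_0$, and divide $\mathcal T$ into blocks of $T_0$ steps, the last possibly shorter. Suppose that a given box $\mathcal X$ of diameter at most $L$ contains the initial states and is invariant under every step. Suppose also that, for every control and every $\xi$, the transition map over each full block is $1/4$-Lipschitz on $\mathcal X$. Then (PN) can be $\varepsilon$-solved with confidence $1-\beta$ in time

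$$Td\,\log^C(4T/\beta)\,(2N)^{C/\varepsilon^2},$$

where $C$ depends only on $L,m$.

## IV. Speed-Limit Design with Guarantees

Theorem III.1 handles long roads, and Theorem III.2 handles long horizons.

**Theorem IV.1 (Efficient speed-limit design).** For $\Lambda$-bounded highways with $\min\{n,H\}\le\Lambda$, Problem (PN) can be $\varepsilon$-solved with confidence $1-\beta$ in time

$$nT\,\log^C(4nT/\beta)\,(2N)^{C/\varepsilon^2},$$

where $C$ depends only on $\Lambda$. The same holds with $G$ replaced by $G+\varepsilon$.

To pass from (PN) to (P), we tighten the constraints by $\varepsilon$. Let $V_\varepsilon$ be the largest expected reward among controls with $G(u,\xi)\le-\varepsilon$ almost surely.

**Corollary IV.1 (Guarantees for the computed control).** Consider the setting of Theorem III.1, III.2 or IV.1, with $L$ large enough that $|R|\le L$. Let $\alpha\in(0,1)$, and take

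$$N\ge\big(nT\log m+\log(3/\beta)\big)\max\{1/\alpha,\ 2L^2/\varepsilon^2\}$$

i.i.d. samples. Run the algorithm with $G+\varepsilon$ in place of $G$. With probability at least $1-2\beta$, both statements below hold.

1. Any returned control $\hat u$, with certificate $J=R_N(\hat u)-\varepsilon$, satisfies
$$\mathbb P\big(G(\hat u,\xi)>0\big)\le\alpha,\qquad \mathbb E\,R(\hat u,\xi)\ge J.$$
2. If some control has $G\le-\varepsilon$ almost surely, then a control is returned and $J\ge V_\varepsilon-3\varepsilon$.

On a highway, $m=|\Gamma|$, and the first inequality bounds the probability of congestion anywhere on the road at any time in the horizon. For fixed $\varepsilon$ and $\Lambda$, both the required data and the computation are polynomial in $n$, $T$, $1/\alpha$ and $\log(1/\beta)$.

## V. Limits of Efficient Design

We now examine the exponent and the size restriction in Theorem IV.1. Both lower bounds also apply to (P), since (PN) is (P) for a finitely supported distribution.

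We use the following form of the randomized Gap Exponential Time Hypothesis [16], [17]. The restriction to bounded occurrences is the standard reduction of [18].

**Assumption V.1 (Randomized Gap-ETH).** There are $\mu,c_1>0$ and an integer $\Delta\ge2$ with the following property. Consider 3-CNF formulas on $v$ variables, each occurring at most $\Delta$ times. No bounded-error algorithm with running time $O(2^{c_1v})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least a $3\mu$ fraction of the clauses.

For suitable $\mu,\Delta$, this promise problem is NP-hard unconditionally [18], [19].

**Theorem V.1 (Optimality of the exponent).** Consider $4$-bounded highways with $n=2$, $H\le1$ and $\Gamma=\{1/2,1\}$. The task is to distinguish feasible instances from instances with $G_N(u)>\varepsilon$ for every $u$.

1. Under Assumption V.1, there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no bounded-error algorithm performs this task in time $N^{c/\varepsilon^2}T^{O(1)}$.
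2. The task is NP-hard when $\varepsilon$ is part of the input and $1/\varepsilon=O(\sqrt T)$.

An algorithm that $\varepsilon$-solves (PN) with confidence $2/3$ performs this task. Thus, under Gap-ETH, the best exponent of $N$ is $\Theta(1/\varepsilon^2)$.

When neither road nor horizon is bounded, two samples are enough for hardness.

**Theorem V.2 (Inapproximability with two samples).** Fix a rational $\sigma\in(0,1]$. Consider $2$-bounded highways with identical segments, $h_e=1$, $\Gamma=\{1/2,1\}$, an initially empty road and ramp fractions at most $\sigma$. Let $N=2$, with the same mainstream inflow in both samples. There is $c>0$ such that it is NP-hard to distinguish the following cases.

1. Some control with values in $\Gamma$ satisfies (3) in both samples.
2. Every control with values in the whole interval $[1/2,1]$ produces a density above $2^{(nT)^c}$ in one of the samples.

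**Remark V.1 (One sample versus two).** With one sample and speeds in $[1/2,1]$, substitute $f_e=u_e\rho_e$. The speed and density constraints become $\rho_e/2\le f_e\le\rho_e$ and $w_e\rho_e+f_e\le w_e\bar\rho_e$. Hence (PN) is a linear program, as in [6].

With two samples, Theorem V.2 applies. Since densities are linear in the inflow, it shows that the largest multiple of a given demand that can be carried without congestion is NP-hard to approximate within any polynomial factor.

## VI. Conclusions

For bounded parameters, the speed-limit problem of [1] has a polynomial-time approximation scheme when the road or the physical horizon is bounded. Its exponent is optimal under Gap-ETH. Without either bound, two samples already prevent approximation unless $\mathrm{P}=\mathrm{NP}$. The algorithm also applies to bounded Lipschitz nonlinear systems over a fixed horizon, with no affine structure.

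These are worst-case results. The constant in the exponent of Theorem III.1 is exponential in $DL$, and we make no claim about practical running times. Dwell-time constraints are not covered. We also leave open the complexity for long roads and long horizons when only the mainstream demand is uncertain.

## Appendix

We use Pinelis' inequality [20, Theorem 3.5]. If $Z_i$ are independent centered vectors in a Euclidean space with $\|Z_i\|\le b_i$, then

$$\mathbb P\Big(\max_j\Big\|\sum_{i\le j}Z_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_ib_i^2}\Big). \tag{5}$$

### Proof of Lemma III.1

**Step 1: (Construction)** Put $\lambda=4DL$ and $\eta_r=L(2D)^{-r}$. Let $q$ be the least integer with $e^\lambda\eta_q\le\eta$. Then $q\ge1$ and $(2D)^q\le2DLe^\lambda/\eta$. For $1\le r\le q$, set

$$k_r=\big\lceil2048D\,(2D)^{2r}\,2^{q-r}\log(2N)\big\rceil.$$

The list $\mathcal Y_e^0$ contains only the constant path $y_e^l(t)=x_e^l(0)$. At level $r$, divide $\mathcal T$ into $\min\{k_r,T\}$ intervals $I$ whose lengths differ by at most one. Draw $\tau_I\in I$ uniformly, independently over intervals and levels. Let $\mathcal Y_e^r$ consist of the paths

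$$y_e^l(t)=x_e^l(0)+\sum_{I\subset[0,t)}\frac{|I|}T\,F_e\big(\tau_I,\tilde y^l_{\mathcal N_e}(\tau_I),a_I,\xi^l\big), \tag{6}$$

for all choices of $a_I\in U$ and $\tilde y_j\in\mathcal Y_j^{r-1}$, $j\in\mathcal N_e$.

The numbers $s_r=\max_e\log|\mathcal Y_e^r|$ satisfy $s_r\le Ds_{r-1}+k_r\log m$. Each is therefore at most

$$\log m\sum_{r=1}^qD^{q-r}k_r\le C(2D)^{2q}\log(2N)\sum_{i\ge0}(2D)^{-i}\le\frac{C\log(2N)}{\eta^2}.$$

**Step 2: (Error at one level)** Fix a control $u^*$ with paths $x^*$. Starting from the constant paths, define $\hat y^r_e$ by (6) with $\tilde y=\hat y^{r-1}$ and $a_I=u_e^*(\tau_I)$. Define also

$$z_e^l(t)=x_e^l(0)+\frac1T\sum_{s<t}F_e\big(s,\hat y^{r-1,l}_{\mathcal N_e}(s),u_e^*(s),\xi^l\big).$$

Use the weighted norm $\|y\|_\lambda=\max_{l,t}e^{-\lambda t/T}\|y^l(t)\|$. Since $T^{-1}\sum_{s<t}e^{\lambda s/T}\le e^{\lambda t/T}/\lambda$, we have

$$\|z_e-x_e^*\|_\lambda\le\frac1{4D}\max_{j\in\mathcal N_e}\|\hat y_j^{r-1}-x_j^*\|_\lambda. \tag{7}$$

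Call $(e,r)$ *good* if $\|\hat y_e^r-z_e\|_\infty\le\eta_r/2$. If $k_r\ge T$, the two paths coincide.

Otherwise $|I|\le2T/k_r$. Condition on the earlier levels and fix $l$. At interval endpoints, $\hat y_e^{r,l}-z_e^l$ is a partial sum of $k_r$ independent centered vectors of norm at most $4L/k_r$. Between endpoints, it differs from its last endpoint value by at most $2L/k_r\le\eta_r/4$. By (5) and a union bound over $l$,

$$\mathbb P\big((e,r)\text{ is not good}\big)\le2N\exp\Big(-\frac{k_r\eta_r^2}{512L^2}\Big)\le2^{\,1-4D2^{q-r}}.$$

**Step 3: (All levels)** The path $\hat y_e^q$ depends on at most $D^i$ paths at level $q-i$. The probability that some pair involved is not good is at most

$$\sum_{i\ge0}D^i2^{\,1-4D2^i}\le\sum_{i\ge0}2^{\,1-3\cdot2^i}<\tfrac12.$$

Suppose that all these pairs are good. The error at level zero is at most $L=\eta_0$. By (7) and induction, each path involved at level $r$ has weighted error at most $\eta_{r-1}/(4D)+\eta_r/2=\eta_r$. Hence $\|\hat y_e^q-x_e^*\|_\infty\le e^\lambda\eta_q\le\eta$.

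Repeat the construction independently $Q$ times, and let $\mathcal Y_e$ be the union of the final lists. Some node fails with probability at most $n2^{-Q}\le\beta/2$. Each path costs $O(NTd)$ operations, which gives the running time. ∎

### Proof of Lemma III.2

Return nothing if some $A_t$ is empty, and check every candidate before returning it. Suppose that $y$ is within $\eta$ of the paths of a feasible $u^*$. The Lipschitz bounds give $u_e^*(t)\in A_t$ and $\varphi(u_e^*)\le L\eta+\eta\le2L\eta$.

If $T\le8\eta^{-2}\log(4N)$, enumerate all $m^T\le(2N)^{C/\eta^2}$ sequences.

Otherwise, minimize $\varphi$ to accuracy $L\eta$. This convex function is $L\sqrt{m/T}$-Lipschitz on a product of simplices of diameter at most $\sqrt{2T}$. Thus $O(m/\eta^2)$ projected subgradient steps give $p$ with $\varphi(p)\le3L\eta$.

Draw the inputs $u_e(t)$ independently from the distributions $p_t$. Each summand in (4) changes by a centered vector of norm at most $2L/T$. By (5),

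$$\mathbb P\big(\varphi(u_e)>4L\eta\big)\le2Ne^{-T\eta^2/8}\le\tfrac12.$$

Repeating the draw $Q$ times proves the claim. ∎

### Proof of Theorem III.1

Let $y$ be the selected paths, and let $x$ be the true paths under the returned control $\hat u$. Put $E(t)=\max_{e,l}\|x_e^l(t)-y_e^l(t)\|$. Realization implies

$$E(t)\le4L\eta+\frac LT\sum_{s<t}E(s).$$

The discrete Gronwall inequality gives $E(t)\le4Le^L\eta$. Therefore $G_N(\hat u)\le L\eta+4L^2e^L\eta\le\varepsilon$.

Now suppose that (PN) has an optimizer $u^*$. With probability at least $1-\beta/2$, the lists contain a selection within $\eta$ of its paths. Conditional on this event, all $n$ neighborhoods of that selection are realized with probability at least $1-\beta/2$. Its average score is at least $\mathrm{OPT}_N-\eta$. The algorithm selects paths with no smaller average score, so

$$R_N(\hat u)\ge\mathrm{OPT}_N-\eta-4Le^L\eta\ge\mathrm{OPT}_N-\varepsilon.$$

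There are at most $n\max_e|\mathcal Y_e|^D$ local tuples. Every neighborhood is a clique and hence lies in a bag. The dynamic program has $O(n)$ tables with at most $\max_e|\mathcal Y_e|^D$ entries each. The two lemmas now give the running time. ∎

### Proof of Theorem III.2

Put $\eta=\varepsilon/(5Le^L+1)$. Number the blocks $0,\dots,B-1$. Each block is an instance of (1), and within a block two trajectories under the same control separate by at most a factor $e^L$. Distances between $N$-tuples of states are maxima over samples. Let $z_0$ be the initial tuple. If (PN) is feasible, fix an optimizer $u^*$, and let $z_b^*$ be its tuple at the start of block $b$.

**Step 1: (Lists at block boundaries)** Let $q$ be the least integer with $L2^{-q}\le\eta$. Set $\mathcal Z_b^0=\mathcal Z_0^r=\{z_0\}$.

For $b\ge1$ and $1\le r\le q$, apply Lemma III.1 on block $b-1$ from each tuple in $\mathcal Z_{b-1}^{r-1}$. Use accuracy $2^{-r-1}$ and failure probability $1/(2q)$. Let $\mathcal Z_b^r$ consist of the resulting endpoints, projected onto $\mathcal X$ in each sample. Then

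$$|\mathcal Z_b^q|\le\prod_{r=1}^q2q\,(2N)^{C4^r}\le(2N)^{C/\eta^2}.$$

A starting tuple within $L2^{-(r-1)}$ of $z_{b-1}^*$ yields, if the call succeeds for $u^*$, an endpoint within

$$\tfrac14L2^{-(r-1)}+2^{-r-1}\le L2^{-r}$$

of $z_b^*$. For a given $b$, at most $q$ calls must succeed. Thus $\mathcal Z_b^q$ contains a tuple within $\eta$ of $z_b^*$ with probability at least $1/2$. Take unions $\mathcal Z_b$ over $\lceil\log_2(2B/\beta)\rceil$ independent repetitions. All boundaries are then approximated with probability at least $1-\beta/2$.

**Step 2: (Connecting the lists)** For each $z\in\mathcal Z_b$ and $z'\in\mathcal Z_{b+1}$, apply Theorem III.1 on block $b$ from $z$. Use accuracy $\eta$, confidence $1-\beta/(2B)$, and the constraints

$$g\le Le^L\eta,\qquad\|x^l(\text{end of block})-z'^{\,l}\|\le2\eta.$$

Here $z^l$ and $z'^{\,l}$ are treated as part of sample $l$. The terminal constraint is a $(1+L)$-Lipschitz constraint at the last step. In the final block, omit it and use a single dummy endpoint.

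Each returned control defines an edge from $z$ to $z'$. Its weight is its sample-average reward summed over the block. Find a path of maximum weight through all blocks, if one exists, and concatenate its controls.

**Step 3: (Accuracy)** Let $E_b$ be the distance between the true tuple and the selected tuple at boundary $b$. Then $E_0=0$ and $E_{b+1}\le E_b/4+3\eta$, so $E_b\le4\eta$. Concatenation therefore changes every constraint value and stage reward by at most $4Le^L\eta$. In particular, $G_N\le(5Le^L+1)\eta=\varepsilon$.

For tuples within $\eta$ of $z_b^*$ and $z_{b+1}^*$, the restriction of $u^*$ is feasible for the block problem. It loses at most $Le^L\eta$ per step. With probability at least $1-\beta$, there is consequently a path of weight at least $T(\mathrm{OPT}_N-(Le^L+1)\eta)$. The returned control then has reward at least $\mathrm{OPT}_N-\varepsilon$. Counting the calls gives the running time. ∎

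### Proof of Theorem IV.1

**Case 1: ($H\le\Lambda$)** Densities are nonnegative, and their maximum satisfies $\rho_{\max}(t+1)\le(1+h\Lambda^2)\rho_{\max}(t)+h\Lambda$. They therefore lie in $[0,(\Lambda+\Lambda^2)e^{\Lambda^3}]$. Clipping their arguments to this interval in the model functions changes no trajectory.

Give node $e$ the two accumulators

$$x_e^-(t)=h_e\sum_{s<t}u_e(s)\rho_e(s),\qquad x_e^+(t)=h_{e+1}\sum_{s<t}\kappa_{e+1}(s)u_e(s)\rho_e(s),$$

with $x_n^+=0$. Then $\rho_e=\rho_e(0)+x_{e-1}^+-x_e^-$, where $x_0^+(t)=h_1\sum_{s<t}\omega(s)$ depends only on $t$ and $\xi$.

Assign to node $e$ its reward, its density constraint, and the inflow constraint of segment $e+1$. These involve only the input $u_e$ and the states of nodes $e-1,e,e+1$. Since $Th_e\le\Lambda$, Assumption II.1 holds with $D=3$ and $L=L(\Lambda)$. Apply Theorem III.1.

**Case 2: ($n\le\Lambda$)** Treat the road as one node with input set $\Gamma^n$. Put $b_e=(2\Lambda^3)^e$ and $\mathcal X=\prod_e[0,b_e]$. On $\mathcal X$ we have $f_e^{\rm in}\le b_e/(2\Lambda)$. Since $u_e\ge1/\Lambda$ and $h_eu_e\le1$, the box is invariant.

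In the norm $\max_e|\rho_e|/b_e$, each step has Lipschitz constant at most

$$\max_e\Big(1-h_eu_e+\frac{h_e}{2\Lambda}\Big)\le1-\frac h{2\Lambda^2}.$$

This norm is equivalent to the Euclidean norm, with constants depending only on $\Lambda$. Hence blocks of $T_0=\lceil C/h\rceil$ steps contract by $1/4$, while $hT_0\le C+\Lambda$. Extend the model functions outside $\mathcal X$ by clipping, and apply Theorem III.2.

In both cases the reward is bounded in terms of $\Lambda$. Adding $\varepsilon$ to the constraint functions affects none of the assumptions. ∎

### Proof of Corollary IV.1

A fixed control with $\mathbb P(G>0)>\alpha$ has $G_N\le0$ with probability at most $e^{-\alpha N}$. By Hoeffding's inequality, a fixed control has $|R_N-\mathbb ER|>\varepsilon$ with probability at most $2e^{-N\varepsilon^2/(2L^2)}$. A union bound over the $m^{nT}$ controls excludes all these events with probability at least $1-\beta$.

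Every returned control satisfies $G_N+\varepsilon\le\varepsilon$, which proves the first statement. A control attaining $V_\varepsilon$ is almost surely feasible for the tightened sampled problem. When the algorithm also succeeds, $R_N(\hat u)\ge V_\varepsilon-2\varepsilon$. This proves the second statement. ∎

### Proof of Theorem V.1

**Step 1: (A linear system with a gap)** Take a formula from the promise problem in Assumption V.1, and delete unused variables. Encode true by $1$ and false by $-1$. For each clause with literal values $\lambda_1,\lambda_2,\lambda_3$, introduce four new signs and the standard one-in-three equations

$$-\lambda_1+\zeta_1+\zeta_2=-1,\qquad\lambda_2+\zeta_2+\zeta_3=-1,\qquad-\lambda_3+\zeta_3+\zeta_4=-1.$$

They are solvable exactly when the clause is true. We obtain a system $Az+\mathbf1=0$ with $M\le\Delta v$ rows and $\nu$ unknowns, where $M/\Delta\le\nu\le3M$. Absolute row sums are at most $3$, and absolute column sums are at most $\Delta$.

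In the satisfiable case, there is a solution in $\{\pm1\}^\nu$. In the other case, every sign vector satisfies $\|Az+\mathbf1\|_1\ge2\mu M$, because a violated equation has residual at least $2$ in absolute value.

**Step 2: (Test vectors)** Divide the rows into $k=\lceil M/B\rceil$ groups of size at most $B$. Take a family of at most $16B^4$ vectors in $\{\pm1\}^B$ whose coordinates are uniform and four-wise independent. Such a family is obtained from cubic polynomials over a field of characteristic two and size between $B$ and $2B$.

Form $s^1,\dots,s^N\in\{\pm1\}^M$ by using one member of the family on all groups, with every possible choice of one overall sign per group. Then $N\le16B^42^k$.

A linear combination $X$ of four-wise independent signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Hence, for every $r\in\mathbb R^M$,

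$$\max_l\langle s^l,r\rangle\ge\sum_{\text{groups }I}\frac{\|r_I\|}{\sqrt3}\ge\frac{\|r\|_1}{\sqrt{3B}}. \tag{8}$$

**Step 3: (The highway)** Give both segments $\bar\rho=\bar f=5/2$ and $\bar u=2$, so that $w=2$. Fix a sufficiently small rational $a\in(0,\mu/12]$. Set $T=2\nu+1$ and $h_1=h_2=h=a/(2\nu)$.

Let $\rho_1(0)=1$. Let $\omega(t)=0$ for even $t$ and $\omega(t)=(3-h)/2$ for odd $t$. Write $\Omega=h\sum_{t<2\nu}\omega(t)\le a$.

Index the unknowns by $0\le i<\nu$. Put $\psi^l_{2i}=(A^\top s^l)_i/(2\Delta)$ and $\psi^l_{2i+1}=0$, so that $|\psi_t^l|\le1/2$. Define

$$\kappa_2^l(t)=\frac{1+\psi_t^l}{(1-h)^{2\nu-1-t}}\quad(t<2\nu),\qquad\kappa_2^l(2\nu)=4,$$

$$\rho_2^l(0)=(1-h)^{-2\nu}\Big(\frac32-\Omega-\frac h{8\Delta}\langle s^l,3A\mathbf1-\mathbf1\rangle\Big).$$

The last term in parentheses has magnitude at most $a$. For every control, $|\rho_1(t)-1|\le a$ and $\rho_2^l(t)=3/2+O(a)$. For $t<2\nu$, we also have $f_2^{\rm in}(t)\le3/2+O(a)$.

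The density thresholds in (3) are at least $5/3$, and the inflow threshold is $2+O(a)$. For small $a$, the instance is therefore $4$-bounded, has $H\le1$, and satisfies every constraint except possibly the inflow constraint at time $2\nu$.

Let $y_i=4u_1(2i)\rho_1(2i)-3$, which is the same in all samples. Solving (2) gives

$$\rho_1(2\nu)+\rho_2^l(2\nu)\ge\frac52+\frac h{8\Delta}\langle s^l,Ay+\mathbf1\rangle. \tag{9}$$

Equality holds when $u_2\equiv1$, and lower speeds on segment 2 can only increase its density.

**Step 4: (The two cases)** Suppose that $Az+\mathbf1=0$ for a sign vector $z$. Choose

$$u_1(2i)=\frac{3+z_i}4,\qquad u_1(2i+1)=\frac{3-z_i}4,\qquad u_1(2\nu)=\frac12,\qquad u_2\equiv1.$$

Since $(1-h)(1-h/2)+h(3-h)/2=1$, we have $\rho_1=1$ at all even times. Thus $y=z$, and equality in (9) gives $\rho_2^l(2\nu)=3/2$. The final inflow is $2$, which equals its threshold. The instance is feasible.

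In the other case, take any control and put $z_i=4u_1(2i)-3\in\{\pm1\}$. Since $|y_i-z_i|\le4a$,

$$\|Ay+\mathbf1\|_1\ge2\mu M-12aM\ge\mu M.$$

The final inflow is at least $2\rho_1(2\nu)$. Using (8), (9) and $h\ge a/(6M)$, we obtain

$$G_N(u)\ge\frac h{4\Delta}\cdot\frac{\mu M}{\sqrt{3B}}\ge\frac{c_0}{\sqrt B},\qquad c_0=\frac{a\mu}{24\sqrt3\,\Delta}.$$

**Step 5: (Choice of $B$)** For fixed small $\varepsilon$, take $B=\lfloor c_0^2/(2\varepsilon^2)\rfloor\ge c_0^2/(4\varepsilon^2)$. The gap then exceeds $\varepsilon$. Constructing the instance costs $2^{M/B}M^{O(1)}$. An algorithm as in the first statement would cost at most $2^{4cM/c_0^2}M^{O(1)}$. Since $M\le\Delta v$, this contradicts Assumption V.1 for sufficiently small $c$ and $\varepsilon_0$.

For the second statement, take $B=M$ and a rational $\varepsilon$ between $c_0/(4\sqrt M)$ and $c_0/(2\sqrt M)$. The reduction then runs in polynomial time. ∎

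### Proof of Theorem V.2

We reduce from 3SAT. A pulse of traffic represents each variable. Its masses in the two samples encode an integer label, and the ramps test and update that label.

Take a formula with $p$ variables and $S-2$ clauses, none containing both a variable and its negation. Set

$$\theta=1+\sigma,\qquad r=p+S,\qquad M=3p+2,\qquad A=(6M+2)r,$$

$$W=Ar+1,\qquad b=SA+\lceil\log_2(4p^2WS)\rceil,$$

$$n=1+2Mr+S(4p^2Wb+A),\qquad T=pW+n(r+1)+2.$$

Both $n$ and $T$ are polynomially bounded in $r$. By repeating clauses, we may assume that $r$ is sufficiently large in terms of $\sigma$.

Every segment has $\bar\rho=2$ and $\bar f=\bar u=w=1$. Set $\omega(iW)=1/(2p)$ for $1\le i\le p$, and $\omega=0$ otherwise. All ramp factors will lie in $\{\theta^{-1},1,\theta\}$. They are realized by ramp fractions $0$ or $\sigma/(1+\sigma)$.

**Step 1: (Coalescing tokens)** Fix speeds in $[1/2,1]$, extended by $1$ beyond the horizon. For every $(e,t)$, toss an independent coin with success probability $u_e(t)$. Token $i$ appears in segment 1 at time $iW+1$. A token at $(e,t)$ advances one segment if that coin succeeds, and otherwise stays. Advancing from segment $n$ means leaving the road. All tokens use the same coins, so tokens that meet remain together.

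Each token has two weights, initially $1$. When it crosses the junction from $e$ to $e+1$ at time $t$, weight $l$ is multiplied by $\kappa_{e+1}^l(t)$. Write the weights of token $i$ as $\theta^{X_i^1(t)}$ and $\theta^{X_i^2(t)}$, and call $X_i=(X_i^1,X_i^2)$ its *exponents*. Induction in (2) gives

$$\rho_e^l(t)=\frac1{2p}\sum_{i=1}^p\mathbb E\Big[\theta^{X_i^l(t)}\,\mathbf 1\{\text{token $i$ is in segment $e$ at time $t$}\}\Big]. \tag{10}$$

Call $t-e$ the *delay*. Advancing preserves the delay, and staying increases it by one. We specify the factors at each junction as functions of the delay.

**Step 2: (Construction of the road)** The first $2Mr$ junctions initialize the tokens. At delays in $[iW,(i+1)W)$, they add a total of $r(3i-M,-3i-M)$ to the exponents. Here and below, each coordinate of a prescribed total is implemented by the required number of factors $\theta$, or of factors $\theta^{-1}$, followed by factors $1$. The same sequence is used throughout the stated interval of delays.

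There follow $S$ stages. Stage $s$ has $2p$ *slots*, at delays

$$J_{s,k}=(2ps+k)W,\qquad1\le k\le2p.$$

A slot is *closed*, *free*, or of *type* $v\to v'$. Slots that are not closed are *open*. The labels $3i+1$ and $3i+2$ mean that variable $i$ is false and true, respectively.

- In stage 1, slots $2i-1$ and $2i$ have types $3i\to3i+1$ and $3i\to3i+2$.
- Each intermediate stage represents one clause. Slots $2,4,\dots,2p-2$ are free. If variable $i$ occurs in the clause, slot $2i-1$ has type $v\to v$, where $v$ is the label of that variable that satisfies the clause. All other slots are closed.
- In stage $S$, slots $2i-1$ and $2i$ have types $3i+1\to3i+1$ and $3i+2\to3i+2$.

Each stage consists of four consecutive runs of junctions.

| Run | Number of junctions | Effect on the exponents |
|---|---|---|
| Buffer | $4p^2Wb$ | None. |
| Funnel | $2(M+1)r$ | Each crossing adds $(1,1)$, unless its delay is exactly that of an open slot of this stage. |
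| Test | $2Mr$ | For a slot $k$ of type $v\to v'$, adds a total of $r(M-v,M+v)$ at delays in $[J_{s,k},J_{s,k}+W)$. |
| Reset | $2Mr$ | At the same delays, adds a total of $r(v'-M,-v'-M)$. |

All unspecified factors are $1$. The last three runs together contain $A$ junctions. No weight can exceed $\theta^{SA}\le2^{SA}$.

**Step 3: (A satisfying assignment gives a feasible control)** In the first and last stages, assign token $i$ the slot for its truth value. In each clause stage, choose a variable $i_0$ that satisfies the clause. Assign slot $2i_0-1$ to token $i_0$, slot $2i$ to each token $i<i_0$, and slot $2i-2$ to each token $i>i_0$. In every stage, the assigned slots increase strictly with $i$.

Consider one buffer. Let $j_i$ be the delay assigned to token $i$ in the previous stage, with $j_i=iW$ initially. Let $j_i'$ be its new delay. Then $0<j_i'-j_i\le4pW$.

Divide the buffer into $p$ equal parts, assigned in order to tokens $p,p-1,\dots,1$. In the segments immediately upstream of the junctions of part $i$, use speed $1/2$ at delays in $[j_i,j_i')$. Use speed $1$ everywhere else.

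Provided all earlier parts have succeeded, part $i$ affects only token $i$. Indeed, tokens of larger index have delay above $j_i'$, and tokens of smaller index have delay below $j_i$. While token $i$ is below its target, it crosses $b$ junctions without staying with probability $2^{-b}$. It cannot overshoot. It therefore misses its target with probability at most $4pW2^{-b}$.

A union bound shows that all tokens follow their assigned slots, except with probability at most $4p^2WS2^{-b}\le2^{-SA}$. When they do, the funnels add nothing. Each test at a typed slot raises the exponents monotonically to $(0,0)$, and each reset lowers them. All weights then remain at most $1$.

Every expected weight is consequently at most $1+2^{SA}2^{-SA}=2$. By (10), $\sum_e\rho_e^l(t)\le1$ for $0\le t\le T$. Therefore

$$\rho_e^l(t)\le1\le\frac2{1+u_e(t)},\qquad f_e^{{\rm in},l}(t)\le\rho_e^l(t+1)\le1\le\min\{1,\,2-\rho_e^l(t)\}.$$

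These are the constraints (3).

**Step 4: (Bounded densities give a good outcome of the coins)** Conversely, suppose that speeds in $[1/2,1]$ keep all densities at most $\theta^{r/2}$ on $\mathcal T$.

The probability that some token stays more than $r$ times in one segment is at most $pn2^{-r}$. By (10) and Markov's inequality, the probability that some token on the road has an exponent at least $r$ at a time in $\mathcal T$ is at most $4pnT\theta^{-r/2}$. For large $r$, these bounds sum to less than one.

Fix an outcome in which neither event occurs. Every token reaches segment $n$ by time $T-1$, and both its exponents remain below $r$ up to and including its arrival. Its delay increases by less than $W$ during initialization. The same holds across the last three runs of any stage.

**Step 5: (The outcome gives a satisfying assignment)** We claim that each token enters each stage with exponents

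$$r(v-M,-v-M)+\pi(1,1), \tag{11}$$

for an integer label $v\in[0,M]$ and some $\pi\ge0$. After initialization, token $i$ has this form with $v=3i$.

Assume (11) at the start of a stage. The first exponent is at least $-Mr$. Fewer than $(M+1)r$ funnel crossings can add $(1,1)$, since otherwise that exponent would reach $r$. Hence more than half of the funnel crossings occur at delays of open slots.

Slots are $W$ apart, so these crossings all belong to one slot, which we say the token *uses*. If that slot has delay $J$, the token's delay lies in $[J,J+W)$ throughout the test and reset.

A free slot leaves the label unchanged. At a slot of type $v_0\to v_1$, the exponents after the test are

$$r(v-v_0,\ v_0-v)+\pi'(1,1),\qquad\pi'\ge0.$$

Both coordinates are below $r$, which forces $v=v_0$. The reset then gives (11) with label $v_1$. This proves the claim. It also shows that token $i$ acquires a label in $\{3i+1,3i+2\}$ in stage 1 and keeps it. These labels define a truth assignment.

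No two tokens use the same slot in any stage. If they did, each would cross more than half of the funnel junctions at that slot's delay. They would cross some common junction at the same time and remain together. They would then use the same slot in the last stage, which would force their labels to agree. This is impossible for distinct tokens.

A clause stage has only $p-1$ free slots, so one of the $p$ tokens uses a typed slot. Its label satisfies that clause. Thus the formula is satisfiable.

For an unsatisfiable formula, every control therefore produces a density above $\theta^{r/2}$. Since $nT$ is polynomially bounded in $r$, this is at least $2^{(nT)^c}$ for some $c>0$ and all large $r$. ∎
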